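\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate,1]{label={\normalfont(\roman*)},leftmargin=1.2cm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Two-Layer Screening Rules for\\ Sparse-Group Lasso via a Blockwise Identity}
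\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse-Group Lasso (SGL) selects groups of features and, inside those groups, single features. The two-layer screening theorem of Wang and Ye uses the solution at one parameter value to certify that certain groups and features vanish at the next. Its existing derivations, including the shortened ones, pass through a dual problem and a geometric study of the largest distance from a point of a ball to a cube. We give a proof that needs neither. Every nonzero block of a solution satisfies a scalar identity, and the group rule follows from it by the Cauchy--Schwarz inequality. The same identity, summed over the blocks, yields the ball on which both rules are based. The proof quotes no result of convex analysis and gives the theorem with its original constants, including the first step of the path. We also recover the exact value of the nonconvex problem in the original proof and the screening rule for nonnegative Lasso.
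\end{abstract}

\section{Introduction}

Sparse-Group Lasso (SGL) \cite{FHT,SFHT} is least squares regression penalized by the sum of an $\ell_1$ norm and a group norm. In high dimensions most of its coefficients are typically zero, and a solver saves time if it knows some of these zeros in advance. El Ghaoui et al.\ \cite{SAFE} introduced \emph{safe screening} for this purpose: a cheap test removes features that provably do not enter the solution. Sharper tests for Lasso followed, among them EDPP \cite{EDPP} and Sasvi \cite{Sasvi}.

Wang and Ye \cite{WY} obtained such a test for SGL, called TLFre. Its first layer removes groups and its second layer removes features. Their main theorem \cite[Theorem 17]{WY} states that both layers are safe. To prove it, they compute the Fenchel dual of SGL by infimal convolution, enclose the dual solution in a ball by means of normal cones, and solve a nonconvex maximization problem over a ball.

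Later work has streamlined parts of this argument. The closest to ours is that of Ndiaye et al.\ \cite{NFGS}, who describe the dual feasible set through the dual norm and give a shorter geometric treatment of the maximization problem. Yamada and Yamada \cite{YY} and Tran et al.\ \cite{RYU} derive balls of EDPP type from general duality frameworks. Ndiaye, Fercoq and Salmon \cite{NFS} derive screening rules from a separation property of subdifferentials and express them as comparisons of support functions in all unit directions.

However, a proof of the TLFre theorem assembled from these works still needs the dual problem, the subdifferential of the penalty, a normal vector at the largest parameter value, and the geometry of a ball near a cube. In this paper we replace these ingredients by the identity
\begin{equation}\label{eq:key}
\ip{\X_g\beta_g}{\theta}=\|\beta_g\|_1+w_g\|\beta_g\|,
\end{equation}
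where $\beta_g$ is a block of a solution, $w_g$ is its weight, and $\theta$ is the scaled residual. The identity comes from ordinary partial derivatives. It lets us test a nonzero block in one direction only, namely its own.

The rules are due to Wang and Ye, and our contribution is the proof. Several of its parts have precedents. The Lasso version of \eqref{eq:key} is classical \cite{OPT}. Half-spaces indexed by primal vectors, as in \eqref{eq:F} below, are used for screening in \cite{YY}. Our last step in constructing the ball combines two variational inequalities, as in \cite{Sasvi,WY}; the ball itself goes back to \cite{EDPP}. Lemma \ref{lem:cube} is the case of the cube in the known support-function formula for the signed distance to a convex set (see \cite{HU}). We prove everything that we use.

Section \ref{sec:basics} fixes the problem, and Section \ref{sec:opt} proves three short lemmas. The theorem is stated and proved in Section \ref{sec:rules}. Section \ref{sec:nn} treats nonnegative Lasso, and Section \ref{sec:compare} compares the proof with the earlier ones.

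\medskip
\noindent\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm of a matrix, $[\bc]_i$ for the $i$th entry of a vector $\bc$, and $t_+=\max(t,0)$. Soft thresholding at level one is given by $[\cS(\bc)]_i=\sgn([\bc]_i)\,(|[\bc]_i|-1)_+$. Checking one coordinate at a time gives
\begin{equation}\label{eq:soft}
\ip{\bc}{\cS(\bc)}=\|\cS(\bc)\|_1+\|\cS(\bc)\|^2 .
\end{equation}

\section{Basics and Motivation}\label{sec:basics}

Let $\y\in\mathbb{R}^N$, and let $\X\in\mathbb{R}^{N\times p}$ have columns $\x_1,\dots,\x_p$, partitioned into blocks $\X_1,\dots,\X_G$ of sizes $n_1,\dots,n_G$. Fix $\alpha>0$ and put $w_g=\alpha\sqrt{n_g}$. For $\lambda>0$, the SGL problem is
\begin{equation}\label{eq:SGL}
\min_{\beta\in\mathbb{R}^p}\ P(\beta)=\tfrac12\|\y-\X\beta\|^2+\lambda\Omega(\beta),
\qquad
\Omega(\beta)=\sum_{g=1}^G\bigl(\|\beta_g\|_1+w_g\|\beta_g\|\bigr).
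\end{equation}
Solutions exist because $\Omega$ is a norm. We do not assume that they are unique. The \emph{scaled residual} of a solution $\beta$ is
\[
\theta=(\y-\X\beta)/\lambda .
\]
This is the vector denoted by $\theta^*(\lambda,\alpha)$ in \cite{WY}.

We assume $\X^T\y\neq0$, since otherwise $0$ is the only solution for every $\lambda$. If $\X_g^T\y\ne0$, the continuous function $\rho\mapsto\|\cS(\X_g^T\y/\rho)\|$ decreases from $\infty$ to $0$ on $(0,\infty)$, strictly as long as it is positive. It therefore equals $w_g$ at exactly one point $\rho_g$. As in \cite{WY}, let $\lmax$ be the largest $\rho_g$, and let $g_*$ be any group that attains it. Then
\begin{equation}\label{eq:lmax}
\|\cS(\X_g^T\y/\lmax)\|\le w_g\quad\text{for all $g$, with equality for $g=g_*$.}
\end{equation}

To see how \eqref{eq:key} leads to a screening rule, suppose that $\beta_g\neq0$ and divide by $\|\beta_g\|$. For the unit vector $\bu=\beta_g/\|\beta_g\|$ we get
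\begin{equation}\label{eq:unit}
w_g=\ip{\X_g\bu}{\theta}-\|\bu\|_1 .
\end{equation}
The right side is affine in $\theta$, so it is easy to bound when $\theta$ lies in a known ball. If the bound is less than $w_g$ for every unit vector, the block must be zero.

\section{The Optimality Conditions of SGL}\label{sec:opt}

We prove \eqref{eq:key} in Section \ref{ssec:identity} and bound the right side of \eqref{eq:unit} in Section \ref{ssec:cube}. In Section \ref{ssec:lmax} we apply both results at $\lmax$.

\subsection{The Blockwise Identity via Partial Derivatives}\label{ssec:identity}

Define
\begin{equation}\label{eq:F}
\cF=\{\theta'\in\mathbb{R}^N:\ \ip{\X\bb}{\theta'}\le\Omega(\bb)\ \text{ for all }\bb\in\mathbb{R}^p\}.
\end{equation}
This is the dual feasible set of SGL, but we use only its definition.

\begin{lemma}\label{lem:opt}
Let $\beta$ solve \eqref{eq:SGL}, with scaled residual $\theta$.
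\begin{enumerate}
\item If $[\beta]_i\ne0$, then $|\ip{\x_i}{\theta}|>1$.
\item The identity \eqref{eq:key} holds for every $g$. Hence $\ip{\X\beta}{\theta}=\Omega(\beta)$.
\item We have $\theta\in\cF$.
\item For every $\theta'\in\cF$, we have $\ip{\y/\lambda-\theta}{\theta-\theta'}\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let feature $i$ belong to group $g$, with $[\beta]_i\neq0$. The $i$th partial derivative of $P$ exists at $\beta$ and must vanish, so
\[
\ip{\x_i}{\theta}=\sgn([\beta]_i)\left(1+w_g\,\frac{|[\beta]_i|}{\|\beta_g\|}\right).
\]
This gives (i). Multiplying by $[\beta]_i$ and summing over the nonzero entries of $\beta_g$ gives (ii). For any $\bb$ and $t>0$, the triangle inequality for $\Omega$ gives
\[
0\le P(\beta+t\bb)-P(\beta)\le t\lambda\bigl(\Omega(\bb)-\ip{\X\bb}{\theta}\bigr)+\tfrac12t^2\|\X\bb\|^2 .
\]
Dividing by $t$ and letting $t\to0$ gives (iii). Finally, $\y/\lambda-\theta=\X\beta/\lambda$ and $\ip{\X\beta}{\theta}=\Omega(\beta)\ge\ip{\X\beta}{\theta'}$, which gives (iv).
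\end{proof}

\subsection{An Inequality for Unit Vectors}\label{ssec:cube}

For a vector $\bc$, put
\begin{equation}\label{eq:d}
d(\bc)=\begin{cases}\|\cS(\bc)\|,&\text{if }\|\bc\|_\infty>1,\\ \|\bc\|_\infty-1,&\text{if }\|\bc\|_\infty\le1.\end{cases}
\end{equation}
In both cases $d(\bc)_+=\|\cS(\bc)\|$.

\begin{lemma}\label{lem:cube}
For every $\bc$, we have $\displaystyle\max_{\|\bu\|=1}\bigl(\ip{\bc}{\bu}-\|\bu\|_1\bigr)=d(\bc)$.
\end{lemma}

\begin{proof}
The quantity to be maximized is at most $\sum_i(|[\bc]_i|-1)\,|[\bu]_i|$. If $\|\bc\|_\infty>1$, drop the negative terms and apply the Cauchy--Schwarz inequality to get the bound $\|\cS(\bc)\|$. By \eqref{eq:soft}, $\bu=\cS(\bc)/\|\cS(\bc)\|$ attains it. If $\|\bc\|_\infty\le1$, the sum is at most $(\|\bc\|_\infty-1)\|\bu\|_1\le\|\bc\|_\infty-1$, because $\|\bu\|_1\ge1$. A signed coordinate vector attains this bound.
\end{proof}

\subsection{The Largest Parameter Value}\label{ssec:lmax}

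Let $\bb_*\in\mathbb{R}^p$ equal $\cS(\X_{g_*}^T\y/\lmax)$ on group $g_*$ and zero elsewhere.

\begin{lemma}\label{lem:lmax}
Let $\beta$ solve \eqref{eq:SGL}, with scaled residual $\theta$.
\begin{enumerate}
\item We have $\ip{\X\bb_*}{\y/\lmax}=\Omega(\bb_*)>0$.
\item If $\lambda<\lmax$, then $\beta\neq0$.
\item If $\lambda=\lmax$, then $\theta=\y/\lmax$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:lmax} we have $\|\bb_*\|=w_{g_*}$, so (i) is \eqref{eq:soft} with $\bc=\X_{g_*}^T\y/\lmax$. If $\lambda<\lmax$, then (i) shows that $\y/\lambda\notin\cF$. Since $\theta\in\cF$, this gives (ii).

For (iii), Lemma \ref{lem:cube} and \eqref{eq:lmax} give $\ip{\X_g^T\y/\lmax}{\bb_g}-\|\bb_g\|_1\le w_g\|\bb_g\|$ for all $\bb$ and $g$. Summing over $g$ shows that $\y/\lmax\in\cF$. With this point as $\theta'$, Lemma \ref{lem:opt}(iv) reads $-\|\y/\lmax-\theta\|^2\ge0$.
\end{proof}

\section{Proof of the Two-Layer Screening Rules}\label{sec:rules}

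We locate the scaled residual in Section \ref{ssec:ball}, identify the test statistic of \cite{WY} in Section \ref{ssec:sup}, and prove the rules in Section \ref{ssec:main}.

\subsection{Estimation of the Scaled Residual}\label{ssec:ball}

Let $0<\lambda<\bar\lambda\le\lmax$. Let $\beta$ and $\bar\beta$ be any solutions at $\lambda$ and $\bar\lambda$, with scaled residuals $\theta$ and $\bar\theta$. The following quantities are those of \cite[Theorem 12]{WY}, and they can be computed without knowing $\beta$:
\begin{equation}\label{eq:defs}
\begin{gathered}
\bn=\begin{cases}\y/\bar\lambda-\bar\theta,&\text{if }\bar\lambda<\lmax,\\ \X\bb_*,&\text{if }\bar\lambda=\lmax,\end{cases}
\qquad
\bv=\frac{\y}{\lambda}-\bar\theta,
\qquad
\bv^\perp=\bv-\frac{\ip{\bv}{\bn}}{\|\bn\|^2}\,\bn,\\
\bo=\bar\theta+\tfrac12\bv^\perp,\qquad R=\tfrac12\|\bv^\perp\|.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:ball}
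The vector $\bn$ is nonzero, and $\|\theta-\bo\|\le R$.
\end{theorem}

\begin{proof}
We have $\bn=\X\bb$, where $\bb=\bar\beta/\bar\lambda$ if $\bar\lambda<\lmax$ and $\bb=\bb_*$ otherwise. In both cases, Lemmas \ref{lem:opt}(ii) and \ref{lem:lmax} give
\[
\ip{\bn}{\bar\theta}=\Omega(\bb)>0 .
\]
Thus $\bn\ne0$. Since $\theta\in\cF$, the difference $\delta=\theta-\bar\theta$ satisfies $\ip{\bn}{\delta}\le0$. Also $\ip{\bv}{\bn}\ge0$, because
\[
\lambda\bv=(\bar\lambda-\lambda)\,\bar\theta+\bar\lambda\,(\y/\bar\lambda-\bar\theta)
\]
and the last bracket is $\bn$ or $0$. These two signs and Lemma \ref{lem:opt}(iv), applied with $\theta'=\bar\theta\in\cF$, give
\[
R^2-\|\theta-\bo\|^2=\ip{\bv^\perp-\delta}{\delta}
=\ip{\y/\lambda-\theta}{\theta-\bar\theta}-\frac{\ip{\bv}{\bn}}{\|\bn\|^2}\ip{\bn}{\delta}\ge0 .\qedhere
\]
\end{proof}

\subsection{The Group Statistic via an Exchange of Maxima}\label{ssec:sup}

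For each group, put
\begin{equation}\label{eq:s}
s_g=\bigl(d(\X_g^T\bo)+R\,\|\X_g\|_2\bigr)_+ .
\end{equation}
Write $\bc=\X_g^T\bo$ and $r=R\|\X_g\|_2$. By \eqref{eq:d}, $s_g$ equals $\|\cS(\bc)\|+r$ if $\|\bc\|_\infty>1$, equals $r$ if $\|\bc\|_\infty=1$, and equals $(\|\bc\|_\infty+r-1)_+$ if $\|\bc\|_\infty<1$. These are the three formulas for $s_g^*(\lambda,\bar\lambda;\alpha)$ in \cite[Theorem 15]{WY}. That number is introduced there as the value of a nonconvex problem. Our proof of the rules does not use this description, but it follows at once.

\begin{proposition}\label{prop:sup}
For every $\bc$ and $r\ge0$, we have $\displaystyle\max_{\|\xi-\bc\|\le r}\|\cS(\xi)\|=(d(\bc)+r)_+$.
\end{proposition}

\begin{proof}
Using Lemma \ref{lem:cube} twice, we get
\[
\max_{\|\xi-\bc\|\le r}d(\xi)
=\max_{\|\bu\|=1}\ \max_{\|\xi-\bc\|\le r}\bigl(\ip{\xi}{\bu}-\|\bu\|_1\bigr)
=\max_{\|\bu\|=1}\bigl(\ip{\bc}{\bu}+r-\|\bu\|_1\bigr)=d(\bc)+r .
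\]
Now take positive parts.
\end{proof}

\begin{remark}
The computation also identifies the maximizers. If $d(\bc)+r>0$, they are the points $\bc+r\bu$ with $\bu$ a maximizer in Lemma \ref{lem:cube}. Otherwise every point of the ball is a maximizer.
\end{remark}

\subsection{The Two Rules}\label{ssec:main}

\begin{theorem}[Wang and Ye {\cite[Theorem 17]{WY}}]\label{thm:main}
Let $0<\lambda<\bar\lambda\le\lmax$, let $\bar\beta$ be any solution of \eqref{eq:SGL} at $\bar\lambda$, and define $\bo$, $R$ and $s_g$ by \eqref{eq:defs} and \eqref{eq:s}. Then every solution $\beta$ at $\lambda$ satisfies, for every group $g$ and every feature $i$,
\begin{align}
s_g<\alpha\sqrt{n_g}\quad&\Longrightarrow\quad\beta_g=0,\tag{$\mathcal{L}_1$}\label{L1}\\
|\ip{\x_i}{\bo}|+R\,\|\x_i\|\le1\quad&\Longrightarrow\quad[\beta]_i=0.\tag{$\mathcal{L}_2$}\label{L2}
\end{align}
In particular, on a grid $\lmax=\lambda^{(0)}>\dots>\lambda^{(\mathcal{J})}>0$, both rules hold with $\bar\lambda=\lambda^{(j)}$ and $\lambda=\lambda^{(j+1)}$ for every $0\le j<\mathcal{J}$.
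\end{theorem}

\begin{proof}
Suppose that $\beta_g\ne0$, and let $\bu=\beta_g/\|\beta_g\|$. Lemma \ref{lem:opt}(ii) gives \eqref{eq:unit}. Hence, by Lemma \ref{lem:cube} and Theorem \ref{thm:ball},
\[
\alpha\sqrt{n_g}=\bigl(\ip{\X_g^T\bo}{\bu}-\|\bu\|_1\bigr)+\ip{\X_g\bu}{\theta-\bo}\le d(\X_g^T\bo)+R\,\|\X_g\|_2\le s_g .
\]
This proves \eqref{L1}. If $[\beta]_i\ne0$, then Lemma \ref{lem:opt}(i) and Theorem \ref{thm:ball} give
\[
1<|\ip{\x_i}{\theta}|\le|\ip{\x_i}{\bo}|+R\,\|\x_i\|,
\]
which proves \eqref{L2}.
\end{proof}

\section{Extension to Nonnegative Lasso}\label{sec:nn}

The same argument proves the companion rule of \cite{WY}, called DPC, for the problem
\begin{equation}\label{eq:nn}
\min_{\beta\ge0}\ \tfrac12\|\y-\X\beta\|^2+\lambda\|\beta\|_1 .
\end{equation}
In this section $\lmax=\max_i\ip{\x_i}{\y}$, which we assume to be positive, and $\bb_*$ is the coordinate vector of an index attaining this maximum. With these changes, define $\bo$ and $R$ by \eqref{eq:defs}, using any solution of \eqref{eq:nn} at $\bar\lambda$.

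\begin{theorem}[Wang and Ye {\cite[Theorem 22]{WY}}]
Let $0<\lambda<\bar\lambda\le\lmax$. If $\ip{\x_i}{\bo}+R\|\x_i\|<1$, then $[\beta]_i=0$ for every solution $\beta$ of \eqref{eq:nn} at $\lambda$.
\end{theorem}

\begin{proof}
Take $\Omega=\|\cdot\|_1$ and restrict \eqref{eq:F} to $\bb\ge0$, so that $\cF=\{\theta':\ip{\x_k}{\theta'}\le1\text{ for all }k\}$. At a solution for any parameter value, the one-sided partial derivatives give $\ip{\x_k}{\theta}\le1$, with equality when $[\beta]_k>0$. Hence $\theta\in\cF$ and $\ip{\X\beta}{\theta}=\Omega(\beta)$, and Lemma \ref{lem:opt}(iv) follows as before.

Part (i) of Lemma \ref{lem:lmax} holds by the choice of $\bb_*$. Parts (ii) and (iii) follow as before, since $\y/\lambda\in\cF$ exactly when $\lambda\ge\lmax$. The vector $\bb$ in the proof of Theorem \ref{thm:ball} is now nonnegative, so that proof applies unchanged. If $[\beta]_i>0$, we conclude that $1=\ip{\x_i}{\theta}\le\ip{\x_i}{\bo}+R\|\x_i\|$.
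\end{proof}

\section{Comparison with Earlier Proofs}\label{sec:compare}

We know of no later paper that reproves Theorem \ref{thm:main} from start to finish. Table \ref{tab:compare} therefore compares each step with the shortest earlier treatment of it that we know.

\begin{table}[ht]
\centering\small
\caption{The steps in the proof of Theorem \ref{thm:main}.}\label{tab:compare}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.17\textwidth}|p{0.42\textwidth}|p{0.31\textwidth}|}
\hline
Step & Earlier treatment & This paper\\
\hline\hline
Optimality conditions & Fenchel duality, the subdifferential of $\Omega$, and a description of its dual ball \cite{WY,NFGS} & A partial derivative and the triangle inequality\\
\hline
First step, $\bar\lambda=\lmax$ & A separate verification that $\bn$ is normal to the dual feasible set \cite{WY} & The identity \eqref{eq:soft}, after which both cases are treated together\\
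\hline
The ball & Projection inequalities for the dual solution \cite{EDPP,Sasvi}, or general duality bounds \cite{YY,RYU} & The same projection inequalities, read off from \eqref{eq:key} and \eqref{eq:F}\\
\hline
Group rule & Maximization of the distance to a cube over a ball, by cases on their relative position \cite{NFGS} & Lemma \ref{lem:cube}, applied to the direction of $\beta_g$\\
\hline
\end{tabular}
\end{table}

The saving in the group rule has a simple source. The earlier proofs work with $\|\cS(\xi)\|$, the distance from $\xi$ to the cube $[-1,1]^{n_g}$. This function vanishes on the cube, so a sharp bound requires finding whether and where the ball leaves the cube. The expression $\ip{\xi}{\bu}-\|\bu\|_1$ supplied by \eqref{eq:key} is affine in $\xi$ and may be negative. Passing from a point to a ball of radius $r$ adds exactly $r$ to its maximum, wherever the ball lies. The only remaining case distinction is the one in \eqref{eq:d}, which is already present in the statement of the rule.

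\section{Conclusion}

We have derived the TLFre theorem from the blockwise identity \eqref{eq:key}, using one-variable calculus and the triangle and Cauchy--Schwarz inequalities. The rules are exactly those of Wang and Ye, so their cost and their screening power are unchanged. As in the original theorem, the solution at the previous parameter value is assumed to be exact. Rules that remain safe with approximate solutions are developed in \cite{NFGS,YY,RYU}.

\begin{thebibliography}{99}
\small

\bibitem{SAFE}
L.~El Ghaoui, V.~Viallon, and T.~Rabbani.
Safe feature elimination in sparse supervised learning.
\emph{Pacific Journal of Optimization}, 8:667--698, 2012.

\bibitem{FHT}
J.~Friedman, T.~Hastie, and R.~Tibshirani.
A note on the group lasso and a sparse group lasso.
arXiv:1001.0736, 2010.

\bibitem{HU}
J.-B. Hiriart-Urruty.
New concepts in nondifferentiable programming.
\emph{Bulletin de la Soci\'et\'e Math\'ematique de France, M\'emoire}, 60:57--85, 1979.

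\bibitem{Sasvi}
J.~Liu, Z.~Zhao, J.~Wang, and J.~Ye.
Safe screening with variational inequalities and its application to Lasso.
In \emph{ICML}, 2014. arXiv:1307.7577.

\bibitem{NFGS}
E.~Ndiaye, O.~Fercoq, A.~Gramfort, and J.~Salmon.
GAP safe screening rules for Sparse-Group Lasso.
In \emph{NIPS}, 2016. arXiv:1602.06225.

\bibitem{NFS}
E.~Ndiaye, O.~Fercoq, and J.~Salmon.
Screening rules and its complexity for active set identification.
arXiv:2009.02709, 2020.

\bibitem{OPT}
M.~R. Osborne, B.~Presnell, and B.~A. Turlach.
On the LASSO and its dual.
\emph{Journal of Computational and Graphical Statistics}, 9:319--337, 2000.

\bibitem{SFHT}
N.~Simon, J.~Friedman, T.~Hastie, and R.~Tibshirani.
A sparse-group lasso.
\emph{Journal of Computational and Graphical Statistics}, 22:231--245, 2013.

\bibitem{RYU}
T.-L. Tran, C.~Elvira, H.-P. Dang, and C.~Herzet.
One to beat them all: ``RYU'' -- a unifying framework for the construction of safe balls.
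arXiv:2312.00640, 2023.

\bibitem{EDPP}
J.~Wang, P.~Wonka, and J.~Ye.
Lasso screening rules via dual polytope projection.
\emph{Journal of Machine Learning Research}, 16:1063--1101, 2015.

\bibitem{WY}
J.~Wang and J.~Ye.
Two-layer feature reduction for Sparse-Group Lasso via decomposition of convex sets.
arXiv:1410.4210, 2014. Theorem numbers refer to this version. Journal version, with Z.~Zhang: \emph{Journal of Machine Learning Research}, 20(163):1--42, 2019.

\bibitem{YY}
H.~Yamada and M.~Yamada.
Dynamic Sasvi: Strong safe screening for norm-regularized least squares.
In \emph{NeurIPS}, 2021. arXiv:2102.04108.

\end{thebibliography}

\end{document}
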